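# Finite-sample randomization coverage of the classical exact intervals for the risk ratio and odds ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical exact confidence intervals for the risk ratio and odds ratio are derived from Poisson or binomial sampling, which random assignment does not justify. We prove finite-sample coverage guarantees for these intervals, without modification, under complete randomization of $n$ subjects with fixed binary potential outcomes. For the risk ratio and $\alpha\le0.1$, the conditional binomial interval has coverage at least $1-\alpha$ for every sample size, allocation and potential outcome table. For the odds ratio $\psi$ and $\alpha\le0.05$, Cornfield's interval, which inverts Fisher's exact test, always has coverage at least $1-2\alpha$. Further, there is an absolute constant $C$, which we do not make explicit, such that its coverage is at least $1-\alpha$ whenever $n\ge C\max(\psi,1/\psi)$, however rare the outcome or small an arm. The same holds for every $n$ when $\alpha\le1/C$. Neither interval requires a search over potential outcome tables, whereas the construction of Aronow, Chang and Lopatto uses the equivalent of $O(n^2)$ permutation tests for these estimands.

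## 1 Introduction

A randomized experiment with a binary outcome ends in a $2\times2$ table. When events are scarce, as in vaccine trials and studies of adverse reactions, the table is commonly summarized by a risk ratio or odds ratio together with an "exact" interval. We ask whether these familiar intervals are justified by the random assignment alone. We first recall why this is in doubt, then define the intervals and state our results.

### 1.1 Statistical Background

Let $y_i(1),y_i(0)\in\{0,1\}$ be the fixed potential outcomes of subject $i$, for $1\le i\le n$. A uniformly random set of $m$ subjects is treated and the other $k=n-m$ are controls, where $m,k\ge1$. Put $M_1=\sum_iy_i(1)$ and $M_0=\sum_iy_i(0)$. The causal risk ratio and odds ratio are
$$\rho=\frac{M_1}{M_0},\qquad \psi=\frac{M_1(n-M_0)}{(n-M_1)M_0}.$$
We exclude tables for which the estimand in question is $0/0$.

In this model the event counts in the two arms are dependent, and neither is binomial. Robins [Rob88] stressed that intervals derived from binomial sampling therefore need a separate justification. Ding and Dasgupta [DD16] developed large-sample inference for both ratios.

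For finite samples, Rigdon and Hudgens [RH15] proposed testing every potential outcome table consistent with the data. Li and Ding [LD16] and Aronow, Chang and Lopatto [ACL25] reduced the cost of this search, and Zhang [Zha26] did so for Bernoulli and paired designs. For $\rho$ and $\psi$, the algorithm of [ACL25] costs the equivalent of $O(n^2)$ Monte Carlo permutation tests. Its authors motivate this expense by observing that no reason is apparent for binomial intervals to attain their nominal coverage. We take that observation as our question.

### 1.2 Conditional Intervals

Let $a,b$ count the treated subjects with outcomes $1,0$, and let $c,d$ count the controls with outcomes $1,0$.

The *conditional binomial interval* $\mathcal I^{\rm RR}_\alpha$ consists of the values $r$ for which
$$\min\{\mathbb P(B\ge a),\mathbb P(B\le a)\}\ge\frac\alpha2,\qquad B\sim{\rm Bin}\Big(a+c,\frac{mr}{mr+k}\Big).$$
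This is the Clopper–Pearson interval for the split of the events between the arms, so its endpoints come from two beta quantiles. It originates in the comparison of Poisson rates [PW40] and is standard for vaccine efficacy [CB98].

*Cornfield's interval* $\mathcal I^{\rm OR}_\alpha$ [Cor56] is defined by the same inequality, with
$$\mathbb P(B=j)\propto\binom mj\binom k{a+c-j}r^j.$$
It is the interval usually reported with Fisher's exact test. We take the closure of each interval in $[0,\infty]$.

Exactness under binomial sampling does not by itself imply exactness under randomization. Take $m=k=3$, with three subjects having potential outcomes $(1,1)$ and three having $(0,0)$. The tables $(3,0,0,3)$ and $(0,3,3,0)$ have total probability $1/10$. Since $\max_pp^3(1-p)^3=1/64<0.025$, the exact 95% interval of Santner and Snell [SS80] for the risk difference excludes the true value $0$ at both tables.

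### 1.3 Main Results

Our first result, Theorem 3.1, is that $\mathcal I^{\rm RR}_\alpha$ covers $\rho$ with probability at least $1-\alpha$ whenever $\alpha\le0.1$. There is no condition on the sample size, the allocation or the individual effects.

Our second result, Theorem 4.1, concerns $\mathcal I^{\rm OR}_\alpha$ with $\alpha\le0.05$. Its error probability is always below $2\alpha$. It is at most $\alpha$ if $n\ge C\max(\psi,1/\psi)$ or if $\alpha\le1/C$, where $C$ is an absolute constant. These inequalities have no remainder term, and they allow the number of events or the size of an arm to stay bounded. We do not obtain a numerical value for $C$, so nominal 95% coverage of the odds ratio in every experiment remains open.

The closest earlier result is due to Sudijono, Dobriban and Tchetgen Tchetgen [SDT26]. It concerns the single hypothesis $\psi=1$. They show that Fisher's one-sided test is valid for this hypothesis when $m=k$, and valid up to a factor of two otherwise. Their proof for $m=k$ conditions on $a+c$ and uses symmetry. For general $\psi$, the conditional law of $a$ need not be centered where the reference law is, so we must compare different values of $a+c$. We do this by Stein's method [Ste72], using identities obtained by exchanging a treated subject with a control.

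### 1.4 Outline

Section 2 fixes notation and collects tools. Sections 3 and 4 treat the risk ratio and odds ratio. Section 5 considers strata and missing data, and Section 6 lists open problems. The proofs are in Appendices A through C.

## 2 Preliminaries

### 2.1 Notation

Let $Z_i$ indicate treatment, and set $\pi=m/n$ and $\bar\pi=1-\pi$. Put $S_t=\{i:y_i(t)=1\}$ and $\bar M_t=n-M_t$. A subject has type $A,P,Q,N$ when $(y_i(1),y_i(0))$ equals $(1,1),(1,0),(0,1),(0,0)$, respectively. There are $v_U$ subjects of type $U$, of whom $x_U$ are treated and $\bar x_U$ are controls. Thus
$$a=x_A+x_P,\quad b=x_N+x_Q,\quad c=\bar x_A+\bar x_Q,\quad d=\bar x_N+\bar x_P.$$
We write $\mu_w$ for the mean of cell $w$, so that $\psi=\mu_a\mu_d/(\mu_b\mu_c)$. If an estimand is $0$ or $\infty$, an empty cell always places it in its interval. We therefore assume that it is positive and finite.

For a table $z=(a,b,c,d)$, write $z!=a!\,b!\,c!\,d!$. Let $\mathbf e_a,\dots,\mathbf e_d$ be the unit vectors and let $\mathbf e=(1,-1,-1,1)$. Define
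$$t_j(z)=\psi^j\frac{z!}{(z+j\mathbf e)!},\qquad j\in\mathbb Z,$$
with value $0$ if $z+j\mathbf e$ has a negative entry. Let $X_z$ have probability mass function (pmf) proportional to $t_j(z)$. This pmf is log-concave. The upper-tail probability used by Cornfield's interval at the true $\psi$ is $p(z)=\mathbb P(X_z\ge0)$.

A function of a table is *increasing* if it is nondecreasing in $a,d$ and nonincreasing in $b,c$. Exchanging the arms, or the two outcome values, replaces $\psi$ by $1/\psi$ and exchanges the tails. We call these operations *relabelings*.

### 2.2 Previous Work

We use the following consequence of [Hoe56, Theorem 4].

**Lemma 2.1.** *Let $B\sim{\rm Bin}(s,\theta)$, let $r$ be a positive integer, and let $S$ be a sum of at most $s$ independent Bernoulli variables with $\mathbb ES\le\min(s\theta,r-1)$. Then $\mathbb P(B\ge r)\ge\mathbb P(S\ge r)$. In particular, $\mathbb P(B\ge r)\ge(\mu/r)^r$ if $r\le s$ and $0\le\mu\le\min(s\theta,r-1)$.*

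Mattner and Tasto [MT15] used Hoeffding's results to study a single sequence of heterogeneous independent trials. They showed that the two-sided Clopper–Pearson interval remains valid at the usual levels, although its one-sided versions can fail. Theorem 3.1 is a counterpart for two dependent samples.

We also use the Chernoff bounds for hypergeometric variables [Hoe63], and the following consequence of Hájek's central limit theorem [Háj60]. A centered simple random sample sum, whose scores tend uniformly to zero and whose variance tends to $v<\infty$, converges in law to $\mathcal N(0,v)$.

Finally, we need a discrete form of the familiar comparison between log-concave and exponential tails. Let $G(r)=r\log\frac r{r-1}$, which decreases for $r>1$.

**Lemma 2.2.** *Let $X$ have a finitely supported log-concave pmf on $\mathbb Z$, with $\beta=\mathbb P(X=0)>0$ and $u=\mathbb P(X\ge1)>0$. Put $x=u/\beta$ and $\xi_+=\mathbb E[X\mid X\ge1]$. Then $\xi_+\le1+x$ and $\mathbb P(X\ge-1)\le\beta(1+x)^2/x$. For every $r>1$ in $[\xi_+,1+x]$,*
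$$1-\frac{\mathbb EX}r\ge\frac{\log(1/u)}{G(r)}.$$

## 3 The Risk Ratio

**Theorem 3.1.** *For all $n>m\ge1$, all potential outcomes and all $\alpha\in(0,0.1]$,*
$$\mathbb P(\rho\in\mathcal I^{\rm RR}_\alpha)\ge1-\alpha.$$

Put $\theta=mM_1/(mM_1+kM_0)$ and $\bar\theta=1-\theta$. For $H\colon\mathbb Z^2\to\mathbb R$, define the binomial Stein operator
$$\mathcal AH=\bar\theta aH(a-1,c)-\theta cH(a,c-1)$$
and the differences
$$\begin{aligned}
D_1H&=c\,[H(a-1,c-1)-H(a-1,c)],& D_2H&=c\,[H(a,c-1)-H(a,c)],\\
D_3H&=a\,[H(a,c)-H(a-1,c)],& D_4H&=a\,[H(a,c-1)-H(a-1,c-1)].
\end{aligned}$$
Under Poisson sampling, $\mathbb E\mathcal AH=0$. Under randomization there is a correction whose weights depend on the unobserved types. The key fact is that the weights can be chosen to have a nonrandom sum.

**Lemma 3.2.** *There are nonnegative functions $\lambda_1,\dots,\lambda_4$ of the assignment such that*
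$$\sum_i\lambda_i=\lambda\le1,\qquad c\lambda_1+a\lambda_3\le\bar\theta a,\qquad c\lambda_2+a\lambda_4\le\theta c,\tag{3.1}$$
*where*
$$\lambda=\frac{M_1M_0+n\pi\bar\pi(v_P+v_Q)}{mM_1+kM_0},\tag{3.2}$$
*and such that $\mathbb E[\mathcal AH+\sum_i\lambda_iD_iH]=0$ for every $H$.*

With $B\sim{\rm Bin}(a+c,\theta)$, let $R^+$ be the set of $(a,c)$ for which $\mathbb P(B\ge a)\le\alpha/2$. Define $R^-$ similarly using $\mathbb P(B\le a)$, and put $R=R^+\cup R^-$.

**Lemma 3.3.** *Let $\alpha\le0.1$ and $\kappa=1/(2-\alpha)$. There is a function $H$ such that, for all integers $a,c\ge0$ and all nonnegative $\lambda_i$ satisfying (3.1),*
$$\mathcal AH+\sum_i\lambda_iD_iH\ge(1-\kappa\lambda)(\mathbf 1_R-\alpha).\tag{3.3}$$
*On at least one of the sets $R^+,R^-$, the two sides differ by at least $(1-\alpha)\lambda(\kappa-\frac12)$.*

*Proof of Theorem 3.1.* Take expectations in (3.3). Since $\lambda$ is constant and $0<1-\kappa\lambda\le1$,
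$$\mathbb P(R)\le\alpha-(1-\alpha)\lambda\big(\kappa-\tfrac12\big)\min\{\mathbb P(R^+),\mathbb P(R^-)\}.\tag{3.4}$$
The interval contains $\rho$ outside $R$. ∎

**Remark 3.4.** A direct calculation gives
$${\rm Var}(\bar\theta a-\theta c)=\frac n{n-1}(1-\lambda)\,\theta\bar\theta\,\mathbb E(a+c).$$
Thus $\lambda$ measures how much the Poisson model overstates the variance. The interval is conservative when events are common, and we do not claim that it is shorter than a permutation interval.

## 4 The Odds Ratio

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for all $n>m\ge1$, all potential outcomes and all $\alpha\in(0,0.05]$.*

1. *We have $\mathbb P(\psi\in\mathcal I^{\rm OR}_\alpha)\ge1-1.97\alpha$.*
2. *We have $\mathbb P(\psi\in\mathcal I^{\rm OR}_\alpha)\ge1-\alpha$ if at least one of these conditions holds:*
$$n\ge C\max(\psi,1/\psi),\qquad \min(\mu_a+\mu_d,\ \mu_b+\mu_c)\ge C,\qquad \alpha\le1/C.$$

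The proof begins with a comparison that holds in every experiment.

**Lemma 4.2.** *If $f\ge0$ is increasing, then the observed table $z$ satisfies*
$$\mathbb E[t_{-1}(z)f(z-\mathbf e)]\le\mathbb Ef(z).$$

A suitable choice of $f$ gives the next proposition. The first part of Theorem 4.1 follows from it by relabeling.

**Proposition 4.3.** *For $\varepsilon\le1/40$, we have $\mathbb P(p(z)\le\varepsilon)\le1.97\varepsilon$.*

For the second part, we bound the excess error probability by expected increments of a Stein solution. Only the signs of these expectations matter (Lemma B.1). A limiting argument can therefore give an exact inequality, even when the coverage is arbitrarily close to $1-\alpha$. Rare outcomes are handled by the strict inequality (3.4).

**Remark 4.4.** Both nominal guarantees are two-sided for a reason. Suppose $M_1=1$, $M_0=n/2$ and $n\to\infty$ with $\pi$ fixed. Then $\mathbb P(a=1)=\pi$, while on this event both upper-tail probabilities tend to $1-e^{-\pi}<\pi$. This is the phenomenon noted in [MT15]. In this example the opposite tail is empty and absorbs the excess.

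## 5 Strata and Missing Data

Searching over tables quickly becomes expensive as strata are added [ACL25]. For the risk ratio, halving $\alpha$ avoids the search.

**Proposition 5.1.** *Suppose complete randomization is performed independently in any number of strata, with the same fraction $\pi\in(0,1)$ treated in each. For $\alpha\le0.05$, the interval $\mathcal I^{\rm RR}_\alpha$ computed from the pooled table covers $\rho$ with probability at least $1-1.97\alpha$.*

**Remark 5.2.** The endpoints of both intervals are increasing functions of the table, for fixed $m$ and $k$. Hence the extremal imputations of [ACL25] apply. To compute the upper endpoint, impute missing treated outcomes as $1$ and missing control outcomes as $0$. Reverse this for the lower endpoint. The result contains the complete-data interval, so all our guarantees hold under any missingness mechanism.

## 6 Open Problems

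First, we conjecture that Theorem 4.1(2) holds without its side conditions. The main obstacle is that we have no analogue of Lemma 3.2, with constant total weight, for the odds ratio. An explicit value of $C$ would also be useful.

Second, we do not know whether the factor in Proposition 5.1 can be removed.

Third, (3.2) identifies the variance that the classical interval wastes. It would be interesting to recover the identifiable part of it while keeping a closed form and finite-sample coverage.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.2

The sequence $S(j)=\mathbb P(X\ge j)$ is log-concave, and $S(1)/S(0)=x/(1+x)$. This gives the first two claims.

Put $q=1-1/r\le x/(1+x)$. Then $S(j)\le uq^{j-1}$ for $j\le0$, and $\sum_{j\ge1}S(j)=u\xi_+\le\sum_{j\ge1}uq^{j-1}$. Write $u=q^{J+\eta}$ with $J$ an integer and $0\le\eta<1$. Then
$$\mathbb EX\le\sum_{j\ge1-J}S(j)-J\le rq^\eta-J\le r-\eta-J,$$
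since $q^\eta\le1-\eta/r$. Finally, $J+\eta=r\log(1/u)/G(r)$. ∎

### A.2 Proof of Lemma 3.2

Abbreviate $D_iH$ to $D_i$, and put $W=mM_1+kM_0$. Let $H^{ij}$ denote $H$ evaluated at the event counts of the subjects other than $i,j$. Define
$$\eta_{ij}=\mathbb E[Z_i(1-Z_j)H^{ij}],\qquad r_i=\sum_{j\ne i}\eta_{ij}.$$
Exchanging the assignments of $i$ and $j$ shows that $\eta_{ij}=\eta_{ji}$. Counting pairs gives
$$\sum_{i\in S_1}r_i=\mathbb E[kaH(a-1,c)+aD_1],\qquad \sum_{l\in S_0}r_l=\mathbb E[mcH(a,c-1)-cD_4].$$
Therefore
$$\mathbb E[W\mathcal AH+M_0aD_1+M_1cD_4]=-\sum_{i\in S_1,\,l\in S_0}\ \sum_{j\ne i,l}(\eta_{lj}-\eta_{ij}).\tag{A.1}$$

For distinct $i,l,j$, split $\eta_{lj}$ according to $Z_i$ and $\eta_{ij}$ according to $Z_l$. Exchanging the two omitted subjects where needed, we obtain
$$\eta_{lj}-\eta_{ij}=\mathbb E\big[\{Z_j(1-Z_i)(1-Z_l)+(1-Z_j)Z_iZ_l\}(H^{lj}-H^{ij})\big].$$
For $i\in S_1$ and $l\in S_0$, the first product contributes only if $i$ has type $P$. The second contributes only if $l$ has type $Q$. So the sum in (A.1) equals
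$$\mathbb E[\bar x_P(aD_1+bD_2)+x_Q(cD_4+dD_3)].$$

Next, $D_1(a,c)=D_2(a-1,c)$ and $D_3(a,c)=D_4(a,c+1)$. Exchanging two subjects of the indicated types shows that each of
$$x_P\bar x_ND_1-x_N\bar x_PD_2,\qquad x_Q\bar x_AD_2-x_A\bar x_QD_1,$$
$$x_A\bar x_PD_3-x_P\bar x_AD_4,\qquad x_N\bar x_QD_4-x_Q\bar x_ND_3$$
has mean zero. Add the first two with weight $\pi$ and the last two with weight $\bar\pi$. This proves the identity in the lemma, with
$$\begin{aligned}
W\lambda_1&=(M_0+\bar x_P)a+\pi(x_P\bar x_N-x_A\bar x_Q),& W\lambda_2&=\bar x_Pb+\pi(x_Q\bar x_A-x_N\bar x_P),\\
W\lambda_3&=x_Qd+\bar\pi(x_A\bar x_P-x_Q\bar x_N),& W\lambda_4&=(M_1+x_Q)c+\bar\pi(x_N\bar x_Q-x_P\bar x_A).
\end{aligned}$$
In each expression the first term dominates the negative term, so $\lambda_i\ge0$.

Since $x_U\bar x_V-x_V\bar x_U=x_Uv_V-x_Vv_U$, the sum $W\sum_i\lambda_i$ is affine in $(x_A,x_P,x_Q,x_N)$. Each of the four variables has coefficient $\bar\pi v_Q-\pi v_P$. Their total is $m$, so the sum is constant. Evaluating it at $x_U=\pi v_U$ gives (3.2).

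Finally, (3.1) follows from the expansions
$$\begin{aligned}
W(1-\lambda)&=v_Av_N+(v_A+v_N)(\pi^2v_P+\bar\pi^2v_Q)+(\pi v_P-\bar\pi v_Q)^2,\\
W(\bar\theta a-c\lambda_1-a\lambda_3)&=c\bar x_N(a-\pi x_P)+ax_A(d-\bar\pi\bar x_P)+\bar\pi ax_Q\bar x_N+\pi cx_A\bar x_Q,\\
W(\theta c-c\lambda_2-a\lambda_4)&=ax_N(c-\bar\pi\bar x_Q)+c\bar x_A(b-\pi x_Q)+\pi cx_N\bar x_P+\bar\pi ax_P\bar x_A.
\end{aligned}$$
∎

### A.3 Proof of Lemma 3.3

For $a,c\ge0$, put $s=a+c$ and
$$u(a,c)=\mathbb P({\rm Bin}(s+1,\theta)\ge a+1),\qquad K(a,c)=\frac{a!\,c!}{(s+1)!\,\theta^{a+1}\bar\theta^{c+1}}.$$
Let $\mathcal T=[0,\alpha/2]\cup[1-\alpha/2,1]$ and $\Psi(u)=\int_0^u(\mathbf 1_{\mathcal T}-\alpha)$. We take $H=\Psi(u)K$, extended by zero to negative arguments. We also use $H^+=uK$ and $H^0=(\frac12-u)K$. Thus $H=(1-\alpha)H^+$ where $u\le\alpha/2$, and $H=\alpha H^0$ where $\alpha/2\le u\le1-\alpha/2$.

The problem is symmetric under $(a,c,\theta)\mapsto(c,a,\bar\theta)$. This map sends $u$ to $1-u$ and exchanges the indices $1\leftrightarrow4$ and $2\leftrightarrow3$.

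Fix $(a,c)$, let $B\sim{\rm Bin}(s,\theta)$, and set
$$\beta=\mathbb P(B=a),\qquad \underline u=\mathbb P(B>a),\qquad \overline u=\underline u+\beta,\qquad \delta=a-s\theta.$$
Whenever the arguments are nonnegative, we have the following values.

| point | $(u-\underline u)/\beta$ | $1/(\beta K)$ |
|---|---|---|
| $(a,c-1)$ | $0$ | $\theta c$ |
| $(a,c)$ | $\theta$ | $(s+1)\theta\bar\theta$ |
| $(a-1,c-1)$ | $c/s$ | $ac/s$ |
| $(a-1,c)$ | $1$ | $\bar\theta a$ |

Hence $\mathcal AH=\varphi-\alpha$, where $\varphi$ is the fraction of $[\underline u,\overline u]$ lying in $\mathcal T$. This includes the case $ac=0$, because $\Psi(0)=\Psi(1)=0$.

Let $I_i$ be the interval between the two values of $u$ that occur in $D_i$. Rescaled to $[0,1]$ as in the table, $I_1,\dots,I_4$ are $[c/s,1]$, $[0,\theta]$, $[\theta,1]$ and $[0,c/s]$. If $F=f(u)K$ and $f$ has average slope $\sigma_i$ on $I_i$, the table gives
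$$\begin{aligned}
D_1F&=-\sigma_1+\delta F(a-1,c),& D_2F&=-\sigma_2+(\delta+\bar\theta)F(a,c),\\
D_3F&=-\sigma_3+(\delta-\theta)F(a,c),& D_4F&=-\sigma_4+\delta F(a,c-1).
\end{aligned}\tag{A.2}$$
For $F=H$ we have $\sigma_i=\varphi_i-\alpha$, where $\varphi_i$ is the fraction of $I_i$ in $\mathcal T$.

Put $k_i=-D_iH^+$ and $\tau_j=\mathbb P(B=a+j)/\beta$. Expanding the binomial tails, with sums over $j\ge0$, gives
$$k_1=\sum\frac{j\tau_j}{\bar\theta a},\quad k_2=\sum\frac{j\tau_j}{\bar\theta(a+j+1)},\quad k_3=\sum\frac{(j+1)\tau_j}{\bar\theta(a+j+1)},\quad k_4=\sum\frac{(j+1)(1-j/c)\tau_j}{\bar\theta(a+j+1)}.$$
These formulas and (A.2) hold for $a,c\ge1$. Those with index $3$ also hold for $c=0$. Shifting $j$ gives $k_1=k_4\,\theta c/(\bar\theta a)$, so
$$0\le k_2\le k_1\le k_4\le k_3\qquad\text{if }\delta\ge0.\tag{A.3}$$
By Lemma 2.1 and symmetry, for $a,c\ge1$,
$$\delta\le0\implies\underline u\ge\tfrac14,\qquad \delta\ge0\implies\overline u\le\tfrac34.\tag{A.4}$$

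**Lemma A.1.** *If $a,c\ge1$, then $D_iH^0\ge2/3$ for each $i$.*

*Proof.* It suffices to treat $i=1,4$, since $D_2,D_3$ are translates of $D_1,D_4$. Let $u,K$ be evaluated at the point appearing in (A.2). Then $D_iH^0=1+\delta K(\frac12-u)$. The inequality $k_i\ge0$ says that $\delta Ku\le1$. If $\delta\ge0$, this and (A.4) give $D_iH^0\ge\min(1,1/(2u))\ge2/3$. The case $\delta<0$ is symmetric. ∎

**Lemma A.2.** *Let $a\ge1$ and $c\ge0$.*

1. *If $u(a,c)\le1/20$, then $k_3\le3/4$.*
2. *If $\overline u\le\alpha/2$, then $k_3\le\kappa$. If also $a\ge2$, then $k_3\le1/2$.*

*Proof.* Let $X={\rm Bin}(s+1,\theta)-a$ and $\gamma=-\mathbb EX=\delta-\theta$. The series gives $k_3=\xi_+H^+(a,c)$, while (A.2) gives $k_3=1-\gamma H^+(a,c)$. Hence $1/k_3=1+\gamma/\xi_+$. Under either hypothesis, Lemma 2.2 shows that
$$1/k_3\ge\log20/G(\xi_+)\qquad\text{if }\xi_+>1.\tag{A.5}$$

For the first claim, (A.5) suffices if $\xi_+\ge3/2$. Otherwise it is enough to show that $\gamma>1/2$. If this failed, Lemma 2.1 would give $u(a,c)\ge\big(\frac{a-1/2}{a+1}\big)^{a+1}\ge1/16$.

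For the second claim with $a=1$,
$$k_3=\frac1{\bar\theta}\sum_j\binom cj\frac{(\theta/\bar\theta)^j}{j+2}\le\frac1{2\bar\theta^{c+1}}=\frac1{2(1-\overline u)}\le\kappa.$$
Now let $a\ge2$. Since $\log20/G(7/4)>2$, the claim can fail only if $\gamma<\xi_+<7/4$. We show that this forces $\overline u>1/20$.

If $c=0$, then $\xi_+=1$, so $\overline u=\theta^a>\big(\frac{a-1}{a+1}\big)^a\ge1/9$.

If $c\ge1$, put $q=1/6$ for $a=2$ and $q=(a-7/4)/(a+2)$ for $a\ge3$. Then $(s+1)\theta\ge(a+2)q$. For $a\ge3$ this follows from $\gamma<7/4$. For $a=2$, its failure would give $\gamma>4/3$ and $\mathbb P(X=j+1)\le\mathbb P(X=j)/5$ for $j\ge1$, so that $\xi_+\le5/4<\gamma$. It follows that $s\theta\ge(a+1)q$, and Lemma 2.1 gives
$$\overline u\ge\mathbb P({\rm Bin}(a+1,q)\ge a)=q^a(1+a(1-q)).$$
This equals $2/27$ for $a=2$ and $13/256$ for $a=3$. For $a\ge4$, the second factor is at least $3.5$, and
$$a\log(1/q)\le\frac{3.75a}{\sqrt{(a+2)(a-7/4)}}<4.09.$$
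In each case $\overline u>1/20$. ∎

We now prove (3.3). Call its left side $\mathcal L$.

**Case I: $(a,c)\in R$.** By symmetry assume $\overline u\le\alpha/2$. Then $a\ge1$, and $\delta>0$ by (A.4) or because $c=0$. If $c=0$, then $D_1H=D_2H=0$ and $\lambda_4=0$. All remaining values of $H$ agree with $(1-\alpha)H^+$. Thus (A.3) and Lemma A.2 give $\mathcal L\ge(1-\alpha)(1-\kappa\lambda)$.

If $\theta\ge1/2$, every point of $R^+$ has $a\ge2$, so $\kappa$ may be replaced by $1/2$. If $\theta<1/2$, the same holds on $R^-$. This proves the last assertion of Lemma 3.3.

**Case II: $(a,c)\notin R$ and $ac=0$.** If $s=0$, then $\mathcal L=0$. Otherwise assume $a=0<c$ by symmetry. Then $\lambda_1=0$, $\lambda_2\le\theta$, and
$$\mathcal L=-(\theta-\lambda_2)cH(0,c-1)-\lambda_2cH(0,c).$$
For each $j\ge0$, with $u=u(0,j)$, we have $\theta(j+1)H(0,j)=\Psi(u)/(1-u)\le\alpha(1-\kappa)$. Hence $\mathcal L\ge-\alpha(1-\kappa)\ge-\alpha(1-\kappa\lambda)$.

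**Case III: $(a,c)\notin R$ and $a,c\ge1$.** Put $C_i=\kappa\alpha-D_iH$. We must prove that $\sum_i\lambda_iC_i\le\varphi$. If $\varphi=0$, this follows from Lemma A.1. By symmetry we may therefore assume $\underline u<\alpha/2<\overline u$. Then $\delta>0$ by (A.4).

Also $\overline u<1/2$. Indeed, $\max_\theta\beta=\binom saa^ac^c/s^s$ decreases in $a$ and in $c$, so $\beta\le4/9$ if $s\ge3$. If $s=2$, then $\theta^2<1/20$ and $\overline u\le2\theta$.

We use three bounds.

(a) *If $\varphi_3>0$, then $C_i\le\varphi_i-1/4$ for $i=3,4$.* Here $k_4\le k_3\le3/4$ by Lemma A.2, and (A.2) gives $D_iH=\alpha-\varphi_i+(1-\alpha)(1-k_i)$.

(b) *Always $C_i\le\varphi_i$.* For $i\ne3$ this follows from (A.2), since $H\ge0$ at all four points. For $i=3$, use (a) if $\varphi_3>0$ and Lemma A.1 otherwise.

(c) *If $\varphi_1>0$, then $C_i\le\kappa\varphi_i$ for $i=1,2$.* Lemma A.2 at $(a,c-1)$ gives $k_4\le\kappa$, and hence $k_1,k_2\le\kappa$. If $\varphi_i=1$, then $C_i=\kappa\alpha+(1-\alpha)k_i\le\kappa$. Otherwise write $I_i=[u',u'']$. With $\kappa$ held fixed, $C_i$ is an affine function of $\alpha/2\in I_i$. At $u'$ it is nonpositive by Lemma A.1. At $u''$ it equals $2\kappa u''+(1-2u'')k_i\le\kappa$. Interpolation proves the bound.

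Let $C_*=\max(C_1,C_3,0)$. By (b), $C_*\le\varphi$. We have
$$\sum_i\lambda_iC_i\le\lambda_2C_2+\lambda_4C_4+(1-\lambda_2-\lambda_4)C_*.$$
Put $t=c/s$. By (3.1) and $\delta>0$, we have $\lambda_2/\theta+\lambda_4/t\le1$. It therefore suffices to check the two remaining vertices of this triangle:
$$\theta C_2+\bar\theta C_*\le\varphi,\qquad tC_4+(1-t)C_*\le\varphi.\tag{A.6}$$
Note that $\theta\varphi_2+\bar\theta\varphi_3=\varphi=t\varphi_4+(1-t)\varphi_1$.

The second inequality in (A.6) follows from (b) unless $C_*=C_3>0$. In that case (a) bounds its left side by $\min(\varphi,t)+(1-t)\varphi-1/4\le\varphi$.

The first follows from (b) unless $C_*=C_1>0$. In that case (c) bounds its left side by
$$\kappa(\min(\varphi,\theta)+\bar\theta\varphi)\le\kappa\varphi\,(2-\max(\varphi,\theta)).$$
This is at most $\varphi$ if $\max(\varphi,\theta)\ge\alpha$. Otherwise $\theta<\alpha$ and $c/s<\varphi<\alpha$, so $s>10$ and $a>0.9s$. Then $\overline u\le2^s\theta^a\le(2\alpha^{0.9})^{10}<\alpha/2$, a contradiction. ∎

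## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Since $t_{-1}(z)=ad/(\psi(b+1)(c+1))$, the left side equals
$$\frac1\psi\sum_{i\in S_1,\ j\notin S_0,\ i\ne j}\mathbb E\frac{Z_i(1-Z_j)f(z-\mathbf e)}{(b+1)(c+1)}.$$
There are at most $M_1\bar M_0$ terms, so it suffices to bound each by $\mathbb Ef(z)/(\bar M_1M_0)$.

Changing $i$ to type $A$ and $j$ to type $N$ preserves the term and cannot increase this bound. So assume that they have these types. Exchanging their assignments turns the term into $\mathbb E[(1-Z_i)Z_jf(z)/(bc)]$.

Generate the assignment by ordering the subjects uniformly and treating the first $m$. Let $J$ be the first subject outside $S_1$, and let $I$ be the last subject in $S_0$. The term is then at most $\mathbb E[f;J=j,I=i]$.

For $j'\notin S_1$, transposing $j$ and $j'$ maps $\{J=j,I=i\}$ injectively into $\{J=j',I=i\}$. It either preserves the table or adds $\mathbf e_d-\mathbf e_c$. Summing over $j'$ gives
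$$\mathbb E[f;J=j,I=i]\le\mathbb E[f;I=i]/\bar M_1.$$
For $i'\in S_0$, transposing $i$ and $i'$ maps $\{I=i\}$ to $\{I=i'\}$. It either preserves the table or adds $\mathbf e_a-\mathbf e_b$. Hence $\mathbb E[f;I=i]\le\mathbb Ef/M_0$. ∎

### B.2 Proof of Proposition 4.3

We first note that
$$\mathbb EX_z\le0\implies t_1(z)<1.\tag{B.1}$$
Indeed, $r(j)=\psi(b-j)(c-j)/((a+j+1)(d+j+1))$ is convex and nonincreasing on the convex hull of the support. Also $\mathbb Er(X_z)<1$, because $r(j)$ is the ratio of consecutive probabilities. Jensen's inequality gives (B.1).

Write $X=X_z$, use the notation of Lemma 2.2, and let $X^\pm$ be the positive and negative parts of $X$. Put $\gamma=0.49$ and
$$U=(1-\varepsilon)\sum_{j>0}t_j,\qquad V=\varepsilon\sum_{j\le0}t_j,\qquad g=(1-\gamma)U+\gamma V,\qquad f=\min\{V,\max(\gamma,g)\}.$$
The function $V$ is increasing, and $g\le V$ exactly when $u\le\varepsilon$.

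**Step 1.** We show that
$$u\le\varepsilon\ \text{ and }\ V>\gamma\implies\varepsilon\,\mathbb EX^-\ge1.05\,\mathbb EX^+.\tag{B.2}$$
The hypotheses give $\beta<\varepsilon/\gamma<0.0511$ and $\mathbb P(X<0)>0.92$. By Lemma 2.2, $\mathbb EX^+\le\varepsilon\min(1,x/\gamma)(1+x)$.

- If $x\le0.3$, then $1.05\,\mathbb EX^+<0.84\varepsilon$, which suffices.
- If $0.3<x<0.5$, then $\mathbb P(X\ge-1)<0.29$, so $\mathbb EX^->1.63>1.05(1+x)$.
- If $x\ge0.5$, Lemma 2.2 with $r=1+x$ gives $\mathbb EX^-\ge-\mathbb EX\ge1.23(1+x)$.

**Step 2.** We show that $f$ is increasing. Suppose $f(z')<f(z)$, where $z'=z+\mathbf e_a$ or $z'=z-\mathbf e_b$. The other two cells are symmetric. Since $V(z')\ge V(z)\ge f(z)$, we must have
$$V(z)>\gamma,\qquad u(z')<\varepsilon,\qquad g(z')<\min\{g(z),V(z)\}.$$
In particular (B.2) applies at $z'$.

If $z'=z+\mathbf e_a$, then $t_j(z)=t_j(z')(1+j/(a+1))$. So (B.2) at $z'$ gives $g(z')\ge g(z)$, a contradiction.

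If $z'=z-\mathbf e_b$, then $t_j(z')=t_j(z)(1-j/b)$. When $u(z)\le\varepsilon$, (B.2) at $z$ gives the same contradiction. Assume then that $u>\varepsilon$, with all quantities now evaluated at $z$. Put $\omega=U/V\ge u/\varepsilon>1$ and $\xi_-=\mathbb E[-X\mid X\le0]$. The inequality $g(z')<V$ reads
$$\gamma\xi_-<(1-\gamma)[\xi_+-(\omega-1)(b-\xi_+)].$$
By (B.2) and (B.1) at $z'$, we have $t_2(z)/t_1(z)\le t_1(z')<1$. So the pmf of $X$ is nonincreasing on $\{1,\dots,b\}$, and $b-\xi_+\ge\xi_+-1$. Hence
$$\xi_-<1.05\,[\xi_+-(\omega-1)(\xi_+-1)].\tag{B.3}$$

Since $x>\gamma$, Lemma 2.2 gives $t_{-1}\le1+1/x<3.05$. Also $\sum_{j\le0}t_j>19.6$, so $\xi_->2(1-4.05/19.6)>1.58$. Thus (B.3) forces $\xi_+>3/2$ and $\omega<2$, and then
$$\xi_-/\xi_+<1.4-0.35\omega.$$
On the other hand, Lemma 2.2 with $r=\xi_+$ and $u\le\omega/40$ gives
$$\xi_-/\xi_+\ge-\mathbb EX/\xi_+\ge1.238-0.607\log\omega\ge1.42-0.304\omega.$$
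This is a contradiction.

**Step 3.** Let $\Gamma=t_{-1}(z)f(z-\mathbf e)-f(z)$. If $ad=0$, then $p(z)=1$ and $\Gamma\ge-V=-\varepsilon$. Otherwise we use $t_{-1}(z)t_j(z-\mathbf e)=t_{j-1}(z)$ and $u(z-\mathbf e)=p(z)$.

If $p(z)>\varepsilon$, then $f(z-\mathbf e)=V(z-\mathbf e)$, so $\Gamma\ge-\varepsilon$. If $p=p(z)\le\varepsilon$, then
$$t_{-1}f(z-\mathbf e)\ge t_{-1}g(z-\mathbf e)=\frac{(1-\gamma)(1-\varepsilon)p+\gamma\varepsilon(1-p)}\beta.$$
The right side equals $g(z)+1-\gamma-\varepsilon$, and it is at least $1-\varepsilon$. Hence $\Gamma\ge1-\gamma-\varepsilon$.

In all cases $\Gamma\ge(1-\gamma)\mathbf 1\{p(z)\le\varepsilon\}-\varepsilon$. Lemma 4.2 gives $\mathbb E\Gamma\le0$, and $1/0.51<1.97$. ∎

### B.3 A Criterion for Nominal Coverage

Fix $\varepsilon=\alpha/2\le1/40$. For a table $y$, define
$$T_j(y)=\frac{\mu_a\mu_d\,\psi^j\,y!}{(y+\mathbf e_a+\mathbf e_d+j\mathbf e)!},\qquad H^+=\sum_{j\ge0}T_j,\qquad H^-=\sum_{j<0}T_j,$$
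and let $H=\min\{\varepsilon H^-,(1-\varepsilon)H^+\}$. Call $y$ *extreme* if $\varepsilon H^-\ge(1-\varepsilon)H^+$. When the first cell of $y$ is positive, put
$$\Delta(y)=H(y)-H(y-\mathbf e_a+\mathbf e_b).$$

Let $y^{ij}$ be the table from the experiment with subjects $i,j$ deleted and $m-1$ subjects treated. We use two conditions.

- **(K1)** For every $y=y^{ij}$, with first cell $a$, we have $\mathbb E[a\Delta(y)]\ge(\mu_a/\mu_b)\,\mathbb EH(y)$.
- **(K2)** Delete any three subjects and let $W$ be the resulting table. If $m-2$ are treated, then $\mathbb E[H(W+\mathbf e_a)-H(W+\mathbf e_b)]\ge0$. If $m-1$ are treated, then $\mathbb E[H(W+\mathbf e_d)-H(W+\mathbf e_c)]\ge0$.

The two halves of (K2) are exchanged by performing both relabelings, which preserves $H$.

**Lemma B.1.** *If $m,k\ge2$ and (K1) and (K2) hold, then $\mathbb P(p(z)\le\varepsilon)\le\varepsilon$.*

*Proof.* With $\Psi(u)=\min\{\varepsilon(1-u),(1-\varepsilon)u\}$ and $\beta=\mathbb P(X_z=0)$,
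$$adH(z-\mathbf e_a-\mathbf e_d)-\psi bcH(z-\mathbf e_b-\mathbf e_c)=\frac{\Psi(p(z))-\Psi(p(z)-\beta)}\beta\ge\mathbf 1\{p(z)\le\varepsilon\}-\varepsilon.$$
Put $\eta_{ij}=\mathbb EH(y^{ij})\ge0$. Taking expectations, it suffices to prove
$$\sum_{i\in S_1,\ j\notin S_0}\eta_{ij}\le\psi\sum_{l\in S_0,\ i'\notin S_1}\eta_{li'},\tag{B.4}$$
where the sums are over distinct indices.

Fix $j\notin S_0$ and $l\in S_0$. For $i\in S_1$, passing from $y^{ij}$ to $y^{lj}$ replaces subject $l$ by subject $i$. Conditioning on that subject's arm and using (K2) gives $\eta_{ij}\le\eta_{lj}$. In the same way, $\eta_{lj}\le\eta_{li'}$ for $i'\notin S_1$ with $i'\ne l$.

If $l$ has type $Q$, keep only the contributions in which the replaced subject is treated. Then (K1) gives
$$\sum_{i\in S_1\setminus\{j\}}(\eta_{lj}-\eta_{ij})\ge\mathbb E[a\Delta(y^{lj})]\ge\frac{M_1}{\bar M_1}\eta_{lj}.$$
Thus, for either type of $l$,
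$$\frac1{M_1}\sum_{i\in S_1\setminus\{j\}}\eta_{ij}\le\frac{\bar M_1-\mathbf 1\{l\notin S_1\}}{\bar M_1}\eta_{lj}\le\frac1{\bar M_1}\sum_{i'\notin S_1,\ i'\ne l}\eta_{li'}.$$
Averaging over $j$ and $l$ proves (B.4). ∎

We record some estimates for checking the criterion. Let $y=(a,b,c,d)$ have row sums $m-1$ and $k-1$. For $a\ge1$, define
$$\omega^+=\sum_{j\ge0}T_j(y+\mathbf e_b)\Big(\frac j{b+1}+\frac{j+1}a\Big),\qquad \omega^-=\sum_{i\ge1}T_{-i}(y+\mathbf e_b)\Big(\frac i{b+1}+\frac{i-1}a\Big).$$
These are the absolute increments of $H^+$ and $H^-$ between $y-\mathbf e_a+\mathbf e_b$ and $y$. Therefore
$$\Delta\ge\varepsilon\omega^-\ \text{ if }y\text{ is not extreme},\qquad \Delta\ge-(1-\varepsilon)\omega^+\ \text{ if }y\text{ is extreme}.\tag{B.5}$$
Since $T_{-i}(y)=T_{-i}(y+\mathbf e_b)(1+i/(b+1))$, we also have
$$a\omega^-\ge\sum_{i\ge1}T_{-i}(y)\frac{(i-1)m}{b+1+i}.\tag{B.6}$$
For $a=0$ we set $a\Delta=a\omega^\pm=0$, and (B.6) still holds.

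Put $\ell=\log(T_{-1}/T_0)$ and $\nu=1+\min(a,b,c,d)$. For $j\ge0$, wherever the denominators are nonzero,
$$e^{\ell}\Big(1-\frac j\nu\Big)_+^4\le\frac{T_{-j-1}}{T_{-j}}\le\frac{e^\ell}{1+j/\nu},\qquad e^{-\ell}\Big(1-\frac{j+1}\nu\Big)_+^4\le\frac{T_{j+1}}{T_j}\le\frac{e^{-\ell}}{1+j/\nu}.\tag{B.7}$$
The last upper bound also holds for the terms $T_j(y+\mathbf e_b)$.

Every extreme $y$ has $\ell\ge0$. Otherwise (B.1), applied to $y+\mathbf e_b+\mathbf e_c$, gives $\mathbb EX>0$. Lemma 2.2 with $r=1+x>2$ then gives $H^+/(H^++H^-)>1/4$, so $y$ is not extreme.

Summing (B.7), with $\lesssim$ denoting inequality up to a constant, we obtain
$$H\lesssim T_0\sqrt\nu,\qquad H^-\lesssim T_0\sqrt\nu\,e^{\nu\ell^2}\ \ (0\le\ell\le1),\qquad \omega^+\mathbf 1_{\rm extreme}\lesssim T_0\nu\Big(\frac1a+\frac1{b+1}\Big).\tag{B.8}$$

Finally, put $\mu=\min_w\mu_w$ and $\Theta=1/\mu_a+1/\mu_b$. Suppose $\mu\gtrsim1$. Under any of the laws in (K1) and (K2), each cell $w$ is hypergeometric up to a bounded shift, with mean $\mu_w+O(1)$. By the Chernoff bounds, $(w+1)/\mu_w$ and its reciprocal have bounded moments of every order. By (B.8), so do
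$$H/\sqrt\mu,\qquad \omega^+\mathbf 1_{\rm extreme}/(\Theta\mu),\qquad T_{-i}\ \text{ for each fixed }i.\tag{B.9}$$

### B.4 Proof of Theorem 4.1(2)

Suppose that no constant $C$ works. Then there is a sequence of experiments and levels with error probability above $2\varepsilon$, along which one of
$$\frac n{\max(\psi,1/\psi)},\qquad \min(\mu_a+\mu_d,\ \mu_b+\mu_c),\qquad \frac1\varepsilon$$
tends to infinity. Put $L=\log(1/\varepsilon)$. We pass to subsequences freely, and implied constants may depend on the sequence. Where we verify (K1) and (K2), the argument applies after any relabeling. Lemma B.1 then bounds both tails by $\varepsilon$, a contradiction.

**Case I: $L\to\infty$ and $\mu=o(L)$.** Relabel so that $\mu=\mu_b$. Outside an event of probability $4\varepsilon^2$, each cell with mean at least $16L$ is at least half its mean. Every cell $w$ then satisfies
$$\frac{\mu_w^j}{(w+1)\cdots(w+j)}\le h_j:=\max\Big\{2^j,\frac{(16L)^j}{j!}\Big\}.$$
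Rejection in the upper tail requires $\sum_{j\le0}t_j\ge e^L$. Rejection in the lower tail requires $\sum_{j\ge0}t_j\ge e^L$. Note that $a\le m\le2\mu_a$.

If $\pi\le1/2$ or $\mu_d\ge\mu_c$, then $d\le2\mu_d$, and
$$\sum_{j\le0}t_j\le\sum_{j\ge0}(4\mu)^jh_j/j!=e^{o(L)}.$$
Otherwise $b\le2\mu$ and $c\le2\mu_c$, and
$$\sum_{j\ge0}t_j\le\sum_{0\le j\le2\mu}4^jh_j^2=e^{o(L)}.$$
So one tail has probability at most $4\varepsilon^2$. Proposition 4.3 bounds the total by $1.97\varepsilon+4\varepsilon^2<2\varepsilon$.

**Case II: $L\to\infty$ and $\mu\gtrsim L$.** Put $s=\sqrt{\mu/L}\gtrsim1$. Let $y$ be $W=y^{ij}$, or $W+\mathbf e_a$ as in the first half of (K2). Call $y$ *good* if $|w-\mu_w|\le K\sqrt{\mu_wL}$ for each cell $w$. Choose the constant $K$ so that $y$ is good with probability at least $1-\varepsilon^4$. For good $y$, every cell satisfies $w+1\lesssim\mu_w$, and either $w\ge\mu_w/2$ or $\mu_w\lesssim L$.

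We establish three facts about tables that are both good and extreme.

(i) *They have $a\gtrsim\mu_a$ and $d\gtrsim\mu_d$.* For $i\le L$, goodness gives $T_{-i}/T_0\le(C'L/i)^{2i}$ with $C'$ constant. Also $T_{-i}=0$ for $i>\min(a,d)+1$. If $\min(a,d)\le\eta L$ for a small enough constant $\eta$, then $H^-\le e^{L/2}T_0$, and $y$ is not extreme. So $a,d\gtrsim L$, and goodness gives the claim. In particular $T_0\asymp1$.

(ii) *They have $H^-\gtrsim s/\varepsilon$ and $\ell\gtrsim1/s$.* First, $H^+\gtrsim s$. This is immediate if $s\le4K$. Otherwise $|\ell|\lesssim1/s$ and $\nu\asymp\mu$, so (B.7) gives $T_j\gtrsim1$ for $0\le j\le s$. Extremeness now gives $H^-\gtrsim s/\varepsilon$. If $\ell\le\eta/s$ for a small enough constant $\eta$, then (B.8) gives $H^-\lesssim s\sqrt L\,e^{L/2}$, which is impossible.

(iii) *Their total probability is $O(\varepsilon)$.* Let $i_0=\lfloor\min\{(1-\eta)a,(1-\eta)d,\mu/\eta\}\rfloor$ for a small constant $\eta$. Then
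$$\frac{T_{-i_0-1}}{T_{-i_0}}=\frac{a+1-i_0}{\mu_a}\cdot\frac{d+1-i_0}{\mu_d}\cdot\frac{\mu_b}{b+1+i_0}\cdot\frac{\mu_c}{c+1+i_0}.$$
Each factor is bounded uniformly in $\eta\le1/2$, because $i_0\gtrsim L$. One factor is $O(\eta)$. This is clear if the minimum defining $i_0$ is its first or second entry. If it is the third, then for small $\eta$ goodness forces $\mu\in\{\mu_b,\mu_c\}$, and the corresponding factor is at most $\eta$. Choose $\eta$ so that the product is at most $1/2$. The terms with $i\le i_0$ then carry at least half of $H^-$.

The experiment generating $W$ has odds ratio $\psi'=\psi(1+O(1/\mu))$. Let $t'_j$ and $p'$ be defined using $\psi'$. For $i\le i_0$,
$$t'_{-i}(W)\ge\frac{T_{-i}}{T_0}\Big(1-\frac ia\Big)^2\Big(1-\frac id\Big)\Big(\frac\psi{\psi'}\Big)^i\gtrsim T_{-i}.$$
Also $t'_1(W)\le e^{-\ell}(1+O(1/\mu))$, so (ii) gives $\sum_{j\ge0}t'_j(W)\lesssim s$. Hence $p'(W)\lesssim\varepsilon$. Proposition 4.3, applied to $W$, proves (iii).

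For good extreme tables, (i) gives $e^{-\ell}\lesssim(b+1)/\mu_b$. Geometric summation in (B.7) then gives $H\lesssim s$ and $\omega^+\lesssim\Theta s^2$. On the remaining tables we use (B.9) and the Cauchy–Schwarz inequality. Altogether,
$$\mathbb E[\omega^+;\text{extreme}]\lesssim\varepsilon\Theta\mu/L.\tag{B.10}$$

With probability at least $1/2$, every cell is within $O(\sqrt{\mu_w})$ of $\mu_w$. Such a table is good and has $|\ell|\lesssim\mu^{-1/2}$, so it is not extreme by (ii). Further, (B.7) gives $T_{-i}\gtrsim1$ for $i\le\sqrt\mu$. By (B.6),
$$\mathbb E[\omega^-;\text{not extreme}]\gtrsim\Theta\mu.\tag{B.11}$$
With (B.5), these two bounds prove (K2).

The same arguments give (B.10) and (B.11) for $y=y^{ij}$, with a factor $a/\mu_a$ inserted. Put $\Gamma=\mathbb E[a\omega^-;\text{not extreme}]$. Then
$$\Gamma\gtrsim m\mu/\mu_b,\qquad \mathbb E[a\Delta]\ge(1-o(1))\varepsilon\Gamma.$$
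For good $y$, the coefficient of $T_{-i}$ in (B.6) is at least $2m/\mu_b$ once $i$ exceeds a constant. By (B.9) and (iii), the remaining values of $i$, the extreme tables and the tables that are not good contribute $O(\varepsilon\sqrt\mu)$ to $\mathbb EH$. Hence $(m/\mu_b)\mathbb EH\le(\frac12+o(1))\varepsilon\Gamma$, which proves (K1).

In the remaining cases, $\varepsilon\to\varepsilon_*\in(0,1/40]$ and $n\to\infty$.

**Case III: $\mu\to\infty$.** Put $\sigma^2=(\sum_w1/\mu_w)^{-1}\asymp\mu$ and $\zeta=\sigma\ell$. Up to $o_{\mathbb P}(1)$, the variable $\zeta$ is a centered sample sum with bounded variance and scores of size $O(1/\sigma)$. Along a subsequence it converges in law to some $\zeta_*\sim\mathcal N(0,v)$ with $v\ge0$.

For $j=O(\sigma)$, we have $T_j=\exp(-j\zeta/\sigma-j^2/(2\sigma^2))+o_{\mathbb P}(1)$, and (B.7) controls larger $|j|$. Define
$$h(x)=\int_0^\infty e^{-xt-t^2/2}\,dt,\qquad \hat h(x)=\min\{\varepsilon_*h(-x),(1-\varepsilon_*)h(x)\}.$$
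Riemann summation gives
$$H^\pm/\sigma=h(\pm\zeta)+o_{\mathbb P}(1),\qquad \omega^\pm/(\Theta\sigma^2)=-h'(\pm\zeta)+o_{\mathbb P}(1).$$
The only corner of $\hat h$ is at a positive point, which is not an atom of $\zeta_*$. By (B.5), (B.9) and Fatou's lemma,
$$\liminf\frac{\mathbb E\Delta}{\Theta\sigma^2}\ge\mathbb E\hat h'(\zeta_*)$$
for the laws in (K2). The same bound holds for $y^{ij}$ with a factor $a/\mu_a$ inserted.

If $v=0$, the right side is $\varepsilon_*$. If $v>0$, it is $\mathbb E[\zeta_*\hat h(\zeta_*)]/v$, which is positive because $\hat h(x)>\hat h(-x)$ for $x>0$. This proves (K2). It also gives $\mathbb E[a\Delta]\gtrsim m\mu/\mu_b$. Since $\mathbb EH\lesssim\sqrt\mu$, (K1) follows.

We may now assume that $\mu$ is bounded, and relabel so that $\mu=\mu_a$. If $\mu_a\to0$, then $a=0$ with probability tending to one. Also
$$t_1(z)\le\mu_a\cdot\frac b{\mu_b}\cdot\frac c{\mu_c}\cdot\frac{\mu_d}{d+1}\to0$$
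in probability, so the error probability tends to zero.

Hence $\mu_a\asymp1$. If either diagonal sum were bounded, we would have $\max(\psi,1/\psi)\gtrsim n$, contrary to the choice of sequence. So $\mu_d\to\infty$ and $\mu_b+\mu_c\to\infty$. Two cases remain.

**Case IV: $\pi\gtrsim1$, or $\mu_c$ is bounded.** In either situation $\mu_b\to\infty$. If $v_P=v_Q=0$, then $\psi=1$ and Fisher's test is exact, so we may assume otherwise.

By (3.2), $\lambda\ge\pi\bar\pi(v_P+v_Q)/(\mu_a+\mu_c)$. The numerator is at least $\max\{\pi\bar\pi,\ |\bar\pi\mu_a-\pi\mu_c|\}$. It follows that $\lambda\gtrsim1$.

Since $b/\mu_b\to1$ and $d/\mu_d\to1$ in probability, $t_j(z)$ differs by $o_{\mathbb P}(1)$ from the binomial weight $\tau_j$ of Appendix A, for each fixed $j$. Both weights vanish for $j<-a$. For $j\ge0$, both are bounded by $Y^j/j!$ for a tight variable $Y$. The tail probabilities of the two tests therefore differ by $o_{\mathbb P}(1)$.

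Fix $\alpha'\in(2\varepsilon_*,0.1]$. Outside an event of probability $o(1)$, each of Cornfield's rejection tails lies in the corresponding set $R^\pm$ at level $\alpha'$. Each tail has probability at least $0.03\varepsilon$, by Proposition 4.3 and the assumption that their total exceeds $2\varepsilon$. So (3.4) bounds the limiting error probability by $\alpha'-c_*$, where $c_*>0$ does not depend on $\alpha'$. Letting $\alpha'\downarrow2\varepsilon_*$ gives a contradiction.

**Case V: $\pi\to0$ and $\mu_c\to\infty$.** Let $p=M_1/n$, $q=1-p$ and $B\sim{\rm Bin}(m,p)$. Along a subsequence, $B$ converges to a nondegenerate binomial or Poisson variable. The law of $a$ is within $o(1)$ of that of $B$ in total variation. As in Case IV, the test's tail probabilities at $a$ differ by $o_{\mathbb P}(1)$ from those of $B$.

Each rejection tail therefore has limiting probability at most $\varepsilon_*$, and by assumption equality must hold for both. In particular there is an integer $t$ with
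$$\mathbb P(B\ge t)\to\varepsilon_*,\qquad\text{and}\qquad \mathbb P(B=0)\le\varepsilon_*+o(1).\tag{B.12}$$
We verify (K1) and (K2) from (B.12). The argument allows $t$ to depend on $n$, so it also applies after the outcome values are exchanged.

Put $\delta=t-mp$. We claim that
$$\liminf(\delta+p)>3.\tag{B.13}$$
By (B.12), $\max(p,q)^m\le1/40+o(1)$. So eventually $m\ge6$ and $mp\ge2.75$. Suppose $\delta+p\le3+o(1)$.

- If $t\le5$, Lemma 2.1 gives $\mathbb P(B\ge t)\ge0.55^5$.
- If $t=m$, then $q\le(2+o(1))/(m-1)$, so $\mathbb P(B\ge t)\ge0.6^6-o(1)$.
- If $6\le t<m$, compare $B$ with $t-6+{\rm Bin}(7,3/7-o(1))$. Lemma 2.1 gives $\mathbb P(B\ge t)\ge0.027-o(1)$.

Each bound exceeds $1/40$, which proves (B.13).

The identity $\mathbb E[(B-mp)g(B)]=q\,\mathbb E[B(g(B)-g(B-1))]$ gives
$${\rm Cov}(\mathbf 1_{B\ge t},(B-mp)^2)=(\delta-p)D,\qquad D:={\rm Cov}(\mathbf 1_{B\ge t},B)\gtrsim1.\tag{B.14}$$
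For $y=y^{ij}$, the first cell is asymptotically ${\rm Bin}(m-1,p)$, and
$$T_j(y)=\frac{\mathbb P(B=a+1+j)}{\mathbb P({\rm Bin}(m-1,p)=a)}+o_{\mathbb P}(1).$$
Let $h(x)={\rm Cov}(\mathbf 1_{B\ge t},\mathbf 1_{B\ge x})$. Using (B.9) for uniform integrability,
$$\mathbb EH=\sum_{x=1}^mh(x)+o(1),\qquad q\,\mathbb E[a\Delta]=\sum_{x=1}^mh(x)\,[q(x-1)-p(m-x)]+o(1).$$
Consequently,
$$q\,\mathbb E[a\Delta]-p\,\mathbb EH=\sum_xh(x)(x-1-mp)+o(1)=\frac D2(\delta-p-1)+o(1).$$
This is bounded below by a positive constant, by (B.13). So (K1) holds. Size-biasing ${\rm Bin}(m-1,p)$ gives $1+{\rm Bin}(m-2,p)$, so the same calculation proves the first half of (K2).

For the second half, use (B.5) with $(a,b)$ and $(d,c)$ exchanged. Normalize by $1/\mu_c+1/\mu_d$. The weight of $T_j$ is then asymptotically at least $|j|-1$ in $\omega^-$, and at most $j+1$ in $\omega^+$. Outside an event of probability $o(1)$, a table with $a+1<t$ is not extreme. For all other tables we use the lower bound $-(1-\varepsilon)\omega^+$, which is always valid.

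Put $F(B)=(B-t+1)(B-t+2)/2$. Summing over $a$ and $j$, the normalized expected increment is at least
$$\varepsilon\,\mathbb E[F;B<t]-(1-\varepsilon)\,\mathbb E[F;B\ge t]-o(1)=-{\rm Cov}(\mathbf 1_{B\ge t},F)-o(1)=\frac D2(\delta+p-3)-o(1).$$
By (B.13), this is eventually positive. This proves (K2) and completes the proof. ∎

## C Proof of Proposition 5.1

Here $z=(a,c)$, and $z_i$ denotes the contribution of subject $i$ to $z$. We order such pairs by increasing $a$ and decreasing $c$. Let $W_i^\zeta$ be the contribution of the other members of the stratum of $i$, given $Z_i=\zeta$. Moving a random control into treatment couples these variables so that $W_i^1\preceq W_i^0$.

We claim that, for increasing $H$, $i\in S_1$ and $l\in S_0$,
$$\mathbb E[H(z-z_i)\mid Z_i=1]\le\mathbb E[H(z-z_l)\mid Z_l=0].$$
If $i$ and $l$ share a stratum, replacing $l$ by $i$ gives a coupling with $W_i^1\preceq W_i^0\preceq W_l^0$.

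Otherwise, let a single variable $\zeta\sim{\rm Bernoulli}(\pi)$ serve as $Z_l$ on the left and as $Z_i$ on the right. Then $W_i^1+W_l^\zeta\preceq W_i^\zeta+W_l^0$. In either arm, the contribution of $l$ is at most that of $i$. This proves the claim.

Average over $i$ and $l$, and take $H(a,c)=f(a,c+1)/(c+1)$ with $f\ge0$ increasing. This gives Lemma 4.2 with $\mathbf e=(1,-1)$ and with $t_j$ replaced by the binomial weights $\tau_j$.

These weights are the limits of $t_j$ as $b=d\to\infty$ with $\psi=\theta/\bar\theta$. Hence the function $f$ of Appendix B.2, formed from the $\tau_j$, is increasing. Step 3 of that proof applies unchanged and gives $\mathbb P(R^+)\le1.97\alpha/2$. Exchanging the arms gives the same bound for $R^-$. ∎
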